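# Do Read Errors Make Genome Assembly Hard? A Quadratic Read-Length Gap under a Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough error-free reads, a genome can be assembled in polynomial time as soon as the reads exceed the critical length $\ell_{\rm crit}$ set by its repeats. We ask whether this survives read errors. We consider shotgun reads with independent errors, in the worst case over genomes with $\ell_{\rm crit}\le\ell$ and length polynomial in $\ell$. Under substitutions at any fixed rate in $(0,3/4)$ and logarithmic coverage, reads of length $\ell^{1+o(1)}$ determine the genome, and reads of length $\ell^{2+o(1)}$ allow it to be found in polynomial time. Our main result is that the exponent 2 is optimal, assuming the $k$-part bipartite planted clique conjecture at a constant edge density that depends on the error rate. Under that assumption, for every $\varepsilon\in(0,1)$, no polynomial-time assembler is reliable with reads of length $\ell^{2-\varepsilon}$, even at coverage $\ell^{\varepsilon/5}$. The $k$-partite planted clique conjecture at the same density gives the exponent $3/2$. Erasures have no such cost: for them, length $\ell^{1+o(1)}$ suffices in polynomial time.

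## I. Introduction

A sequencer reports many noisy fragments of a genome, called reads, taken from unknown positions. The genome has to be computed from them. This can fail for two reasons. The reads may not determine the genome, or they may determine it although no fast algorithm can find it.

For error-free reads, the second reason has been of little concern. Several optimization formulations of assembly are NP-hard [1], [2]. However, once the read length exceeds a critical value $\ell_{\rm crit}$, an Euler tour recovers the genome from its substrings of that length [3], [4]. Bresler, Bresler and Tse [5] gave an efficient algorithm for randomly placed reads that comes close to the information-theoretic limit on many genomes. The lesson usually drawn is that assembly is easy when it is well posed [6], [7].

Shomorony, Courtade and Tse [8] asked how errors change the critical length of an arbitrary genome. For adversarial erasures and one read per position, they gave a sufficient read length in terms of approximate repeats. The same length tolerates half as many substitutions. Their argument uses a sequence consistent with all the reads and comes with no running time. They suggested that such global error correction may outperform the local, cluster-based correction used in practice, and they left the shotgun model for future work.

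We study this question for shotgun reads with random errors. Let the genome have length $G$ and satisfy $\ell_{\rm crit}\le \ell$, and let the coverage be of order $\log G$. Under substitutions, we show that a global procedure succeeds in quasi-polynomial time with reads of length $O(\ell\log\ell\log G)$. Comparing reads in pairs succeeds in polynomial time with reads of length $O(\ell^2\log G)$. We also show that, for some genomes, no pairwise overlap test works at length $\ell^{2-\varepsilon}$. In this sense global correction is more powerful than local correction.

Our main result is that efficient algorithms cannot realize this advantage, under a planted clique hypothesis of the kind introduced by Brennan and Bresler [9]. In the worst case over genomes of length polynomial in $\ell$, and at coverage up to a small power of $\ell$, no polynomial-time assembler succeeds with reads of length $\ell^{2-\varepsilon}$. The hard genomes are tandem arrays of slightly diverged copies of one unit. For erasures, in contrast, length $O(\ell\log G)$ suffices in polynomial time. The two kinds of error therefore need about the same amount of information but very different amounts of computation.

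Earlier results on noisy reads are mostly positive. Motahari, Ramchandran, Tse and Ma [10] showed that noise below a threshold costs nothing asymptotically for an i.i.d. genome. Lam, Khalak and Tse [11] came close to the noiseless limit for a random genome with a few planted repeats. Ganguly, Mossel and Rácz [12] obtained approximate reconstruction of random sequences under adversarial edits. Outside assembly, there is evidence from low-degree polynomials that clustering into many groups has a computational gap [13], [14]. We know of no earlier hardness reduction for assembly from randomly placed reads with random errors, in a regime where the reads determine the genome.

## II. Problem Setting

A genome is a circular sequence $\mathbf s$ over $\Sigma=\{\mathtt a,\mathtt c,\mathtt g,\mathtt t\}$ with length and least period $G$. Positions are taken modulo $G$, and rotations are identified. We write $\mathbf s_i^k=(s[i],\dots,s[i+k-1])$. The multiset of these $G$ strings is the *$k$-spectrum* of $\mathbf s$. Hamming distance is denoted $d_H$.

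### A. The Shotgun Read Model

There are $N$ reads of length $L\le G$. Each is a noisy copy of $\mathbf s_i^L$, and the starting positions $i$ are independent, uniform and hidden. The *coverage* is $NL/G$.

An *assembler* receives the reads, the length $G$, and an upper bound $\ell$ on the critical length defined in Section III. It succeeds if it outputs $\mathbf s$. It may be randomized, and it is *efficient* if it runs in time polynomial in $G$ and $N$.

### B. Random Error Models

Errors are independent across symbols and reads. Their rate $p$ is a known rational constant.

- **Erasures** ($0\le p<1$). A symbol is replaced by an erasure mark with probability $p$. We set $\rho=1-p$.
- **Substitutions** ($0<p<3/4$). A symbol is replaced by each of the other three with probability $p/3$. We set $\rho=1-4p/3$. Equivalently, the symbol is kept with probability $\rho$ and is otherwise redrawn uniformly.

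**Question 1.** *How long must the reads be for some assembler to recover every genome of a given repeat complexity? How long must they be if the assembler is efficient?*

## III. Assembly in the Noiseless Case

A *repeat* consists of two occurrences of a substring that cannot be jointly extended in either direction. A *triple repeat* is defined in the same way with three occurrences. Two repeats are *interleaved* if their starting positions alternate around the circle, and the length of the pair is that of the shorter repeat. Following [5], $\ell_{\rm crit}(\mathbf s)$ is one more than the greatest length of a triple repeat or an interleaved pair.

**Theorem 1** ([3], [4]; see [8, Theorem 1] for circular sequences). *If $k>\ell_{\rm crit}(\mathbf s)$, then no other circular sequence has the $k$-spectrum of $\mathbf s$.*

Let $\mathcal S(G,\ell)$ be the set of genomes of length $G$ with $\ell_{\rm crit}\le\ell$. It contains every genome whose length-$\ell$ substrings are distinct, and it also allows long repeats that do not interleave. We use two properties of $\mathbf s\in\mathcal S(G,\ell)$.

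1. No substring of length $\ell$ occurs three times.
2. Any Euler tour of the de Bruijn multigraph whose edges are the $(\ell+1)$-spectrum spells $\mathbf s$.

Reads of length at most $\ell$ do not suffice for this class. The genomes $\mathtt a^{\ell-1}\mathtt c\,\mathtt a^{\ell-1}\mathtt g\,\mathtt a^{\ell-1}\mathtt t$ and $\mathtt a^{\ell-1}\mathtt g\,\mathtt a^{\ell-1}\mathtt c\,\mathtt a^{\ell-1}\mathtt t$ are different members of $\mathcal S(3\ell,\ell)$ with the same $\ell$-spectrum.

We therefore measure read length in powers of $\ell$. For $0<\alpha<3$ and $\beta>0$, put
$$L=\lceil \ell^\alpha\rceil,\qquad N=\lceil \ell^\beta G/L\rceil. \tag{1}$$
The pair $(\alpha,\beta)$ is *achievable* if some assembler has failure probability tending to zero as $\ell\to\infty$, uniformly over $L\le G\le\ell^3$ and $\mathbf s\in\mathcal S(G,\ell)$. Any fixed exponent greater than 2 could replace 3 here.

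Let $\alpha_{\rm info}$ be the infimum of those $\alpha$ for which $(\alpha,\beta)$ is achievable for every $\beta>0$. Define $\alpha_{\rm poly}$ in the same way for efficient assemblers. The example above shows that both are at least 1.

## IV. Main Results

We begin with the algorithms.

**Theorem 2.** *There is a constant $C=C(p)$ with the following property. Let $\ell\ge3$, $L\le G$ and $NL/G\ge C\ln G$. Every $\mathbf s\in\mathcal S(G,\ell)$ can be assembled with probability at least $1-1/G$*

*(a) under erasures, in polynomial time, if $L\ge C\ell\ln G$;*

*(b) under substitutions, in polynomial time, if $L\ge C\ell^2\ln G$;*

*(c) under substitutions, in time $G^{O(\log\ell)}$, if $L\ge C\ell\ln\ell\ln G$.*

The lower bound starts from the following testing problem. We observe a binary matrix $A$ with $m$ columns and $n=PM$ rows. The rows are indexed by $[P]\times\mathbb Z_M$, so they form $P$ parts of size $M$.

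- In the *null* case, the entries are i.i.d. Bernoulli$(q)$.
- In the *planted* case, we also draw a uniform $\sigma\in\mathbb Z_M^P$ and a uniform set $S$ of $K$ columns. Every entry in a row $(a,\sigma_a)$ and a column of $S$ is then set to 1.

A sequence of such problems is *hard* if no randomized polynomial-time test has both error probabilities tending to zero.

**Hypothesis BPC$(q)$.** *For every $\delta>0$, every sequence in which $n,m\to\infty$ are polynomially related, $P\le n^{1/2-\delta}$ and $K\le m^{1/2-\delta}$ is hard.*

**Hypothesis PPC$(q)$.** *The same holds in the special case $m=n$, $K=P$.*

The first is the $k$-part bipartite planted clique conjecture [9, Conjecture 2.3], with polynomial slack and edge density $q$. The second follows from the corresponding $k$-partite planted clique conjecture. Indeed, from a graph with $2P$ parts and one clique vertex in each, we can keep the edges between the first $P$ parts and the last $P$ parts, and permute the columns at random.

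The conjectures in [9] are stated for $q=1/2$. Small error rates require a smaller constant $q$. It is common to assume planted clique hardness at any constant density [15], [16], but we know of no reduction from density $1/2$ to smaller densities.

**Theorem 3.** *Consider substitutions at rate $p$. Let $\alpha>1$ and $\beta>0$, and let $q$ be rational with $0<q\le\big(\frac{p}{3-3p}\big)^2$. No efficient assembler achieves $(\alpha,\beta)$ if either*

*(i) BPC$(q)$ holds and $\alpha+4\beta<2$, or*

*(ii) PPC$(q)$ holds and $\alpha+2\beta<3/2$.*

*This remains true if the assembler only has to succeed on genomes whose length-$\ell$ substrings are all distinct.*

Theorems 2 and 3 give the following answer to Question 1.

**Corollary 1.** *With $q$ as in Theorem 3, the read-length exponents are those of Table I.*

| Errors | Assumption | $\alpha_{\rm info}$ | $\alpha_{\rm poly}$ |
|---|---|---|---|
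| None, or erasures | none | 1 | 1 |
| Substitutions | none | 1 | at most 2 |
| Substitutions | PPC$(q)$ | 1 | in $[3/2,\,2]$ |
| Substitutions | BPC$(q)$ | 1 | 2 |

*Table I. Read-length exponents for worst-case assembly.*

The reduction runs in polynomial time. So if BPC$(q)$ holds against tests running in time $n^{o(\log n)}$, the running time in Theorem 2(c) is optimal up to the constant in the exponent. Section VI-E shows that the hard instance can also be placed inside a much longer random genome.

For decisions based on a few reads at a time, no hypothesis is needed.

**Theorem 4.** *Consider substitutions, and fix $1<\alpha<2$. There are $\kappa>0$ and, for infinitely many $\ell$, a random genome of length $G\le\ell^2$ that lies in $\mathcal S(G,\ell)$ with probability $1-o(1)$ and has the following property. For $t\le\kappa\ln\ell$, there are $t$ disjoint windows of length $\lceil\ell^\alpha\rceil$ such that one read from each window is, in joint law, within total variation $o(1)$ of $t$ reads from the first window.*

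For $t=2$, this says that no test given only two reads can tell whether they overlap. Yet by Theorem 2(c), the full read set determines the genome.

## V. Spectrum Error Correction from Shotgun Reads

As in [8], we prove Theorem 2 by recovering a shorter, error-free spectrum. By Section III, the $(\ell+1)$-spectrum is enough.

Keep exactly $N=\lceil CG\ln G/L\rceil$ reads, and set
$$\Lambda=\lfloor L/2\rfloor,\qquad \Delta=\tfrac12\lfloor\Lambda/\ell\rfloor\ge \frac{L}{8\ell},\qquad \mathbf x_i=\mathbf s_i^\Lambda .$$
A *segment* is an occurrence of a length-$\Lambda$ substring in a read. Its *locus* is the position of $\mathbf s$ at which it starts. Since $C\ell\ln G\le L\le G$, there are at most $NL\le G^2$ segments. Segments with the same locus lie in different reads, so their errors are independent.

The number $n_i$ of segments with locus $i$ is binomial with mean $\lambda=N(L-\Lambda+1)/G\ge (C/2)\ln G$. For large $C$, the Chernoff bound gives
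$$0.9\lambda\le n_i\le1.1\lambda\quad\text{for all } i \tag{2}$$
with probability at least $1-1/(3G)$. From now on we condition on starting positions that satisfy (2).

Call a graph on the segments *faithful* if both of the following hold:

- segments with the same locus are always adjacent;
- adjacent segments with loci $i,i'$ satisfy $d_H(\mathbf x_i,\mathbf x_{i'})<\Delta$.

**Lemma 1.** *In each case of Theorem 2, a faithful graph can be built in the stated time with probability at least $1-1/(3G)$.*

We prove the lemma at the end of this section. First we show how a faithful graph yields the spectrum.

For each locus $i$, at most one other locus $i'$ has $d_H(\mathbf x_i,\mathbf x_{i'})<\Delta$. To see this, suppose there are two such loci, and consider $2\Delta$ disjoint blocks of length $\ell$ in $\mathbf x_i$. Each of the two strings differs from $\mathbf x_i$ in fewer than $\Delta$ blocks. Some block therefore agrees in all three strings, which is impossible.

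It follows that every connected component consists of *all* the segments of one locus or of two loci. By (2), its size is at most $1.1\lambda$ in the first case and at least $1.8\lambda$ in the second, so we can tell which case holds. Each of its loci supplies at least a $0.45$ fraction of its segments.

It remains to separate the two loci, a phasing step in the spirit of [11]. For $\xi\in\Sigma$, define
$$\phi_\xi(y)=\frac{\mathbf 1\{y=\xi\}}{\rho}\ \text{ for erasures},\qquad \phi_\xi(y)=\frac{\mathbf 1\{y=\xi\}-p/3}{\rho}\ \text{ for substitutions}.$$
Then $|\phi_\xi|\le1/\rho$. Its mean is 1 if the true symbol is $\xi$, and 0 otherwise.

A *pattern* consists of positions $0\le k<k'\le\ell$ and symbols $\xi,\xi'$. Its score on a set of segments $\mathbf y$ is the average of $\phi_\xi(y[k])\phi_{\xi'}(y[k'])$. By Hoeffding's inequality, the score on the segments of locus $i$ is within $0.1$ of
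$$\mathbf 1\{s[i+k]=\xi,\ s[i+k']=\xi'\}$$
for all loci and patterns, except with probability $32G^3e^{-0.9\lambda\rho^4/200}\le 1/(3G)$.

On a component, a pattern therefore scores at least $0.35$ if one of the loci has it, and at most $0.1$ otherwise. Accept the patterns that score above $0.2$. A string of length $\ell+1$ has all its patterns accepted exactly when it equals $\mathbf s_i^{\ell+1}$ for a locus $i$ of the component. Indeed, if it differs from each of these one or two strings, then some pair of positions witnesses both differences.

The same argument applies to prefixes of length at least 2. We can thus list the accepted strings by extending at most two prefixes, one symbol at a time. If a component has two loci and yields one string, we count that string twice. This produces the $(\ell+1)$-spectrum with its multiplicities and proves Theorem 2. ∎

*Proof of Lemma 1.* **(a)** Join two segments from different reads if they agree wherever both are unerased. Segments with the same locus are always joined. If the true strings are at distance at least $\Delta$, the segments are joined with probability at most $(1-\rho^2)^\Delta$. A union bound over at most $G^4$ pairs completes this case.

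**(b)** Consider two segments from different reads whose true strings are at distance $d$. Their distance is a sum of $\Lambda$ independent indicators, with mean $\frac34(1-\rho^2)\Lambda+\rho^2d$. Join them if their distance is at most $\frac34(1-\rho^2)\Lambda+\rho^2\Delta/2$. By Hoeffding's inequality, a pair with $d=0$ or $d\ge\Delta$ is treated wrongly with probability at most
$$\exp\Big(-\frac{\rho^4\Delta^2}{2\Lambda}\Big)\le\exp\Big(-\frac{\rho^4L}{64\ell^2}\Big).$$
The same union bound applies.

**(c)** We form the consensus of every small tuple of segments, an idea used in [10], and then decode each segment against the whole list. Put
$$D=\rho\Delta/8,\qquad t=\lceil2\rho^{-2}\ln(600\ell/\rho)\rceil.$$
Fix a segment $\mathbf y$ with true string $\mathbf x$. Let $\mathcal Z$ be the set of position-wise plurality votes of all $t$-tuples of segments from the other reads. Then $|\mathcal Z|\le G^{2t}$, and $\mathcal Z$ is independent of the errors in $\mathbf y$. Let $\hat{\mathbf y}$ be a member of $\mathcal Z$ nearest to $\mathbf y$.

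The list is likely to contain a good candidate. By (2), there are $t$ other segments with the locus of $\mathbf y$. Their plurality $\mathbf z^*$ is wrong at each position, independently, with probability at most $3e^{-\rho^2t/2}\le\rho/(200\ell)$. The expected number of wrong positions is at most $D/6$. By the Chernoff bound, $d_H(\mathbf z^*,\mathbf x)\le D$ except with probability $2^{-D}$.

Distant candidates are unlikely to be chosen. Suppose $\mathbf z\in\mathcal Z$ has $d=d_H(\mathbf z,\mathbf x)\ge\Delta/4$. Then $d_H(\mathbf y,\mathbf z)-d_H(\mathbf y,\mathbf x)$ is a sum of $d$ independent variables in $[-1,1]$, each with mean $\rho$. It exceeds $\rho d/2\ge D$ except with probability $e^{-\rho^2\Delta/32}$. When both events hold,
$$d_H(\mathbf y,\mathbf z)>d_H(\mathbf y,\mathbf x)+D\ge d_H(\mathbf y,\mathbf z^*).$$

Hence $d_H(\hat{\mathbf y},\mathbf x)<\Delta/4$ for every segment, except with probability
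$$G^2\big(2^{-D}+G^{2t}e^{-\rho^2\Delta/32}\big).$$
Since $\Delta\ge (C/8)\ln\ell\ln G$, this is at most $1/(3G)$ for large $C$. Join $\mathbf y$ and $\mathbf y'$ if $d_H(\hat{\mathbf y},\hat{\mathbf y}')<\Delta/2$. The graph is faithful by the triangle inequality, and it is built in time $G^{O(t)}$. ∎

## VI. From Planted Cliques to Reads

The obvious reduction treats the rows of $A$ as reads and the planted columns as the mutations of one copy of a repeat. The unplanted rows would then come from many *identical* copies, and $\ell_{\rm crit}$ would be large. We need the different copies to carry different hidden mutations, with all copies equally covered. A similar obstacle prevents the reduction in [13] from reaching planted cliques that cover a whole graph.

We avoid it by building each read from an entire part of $A$. The unknown position of the planted row within that part determines which copy the read comes from. Cyclic shifts of the part supply further reads from other copies.

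### A. The Genome

Identify $\Sigma$ with $\mathbb Z_2^2$. Let $h\ge2$ divide both $M$ and $m$, and set
$$B=m/h,\qquad R=MB,\qquad G=MR,$$
$$w=\lceil 2(m/K)\ln m\rceil,\qquad \ell_0=wM,\qquad \ell=3\ell_0.$$
Index the columns of $A$ by $\{0,\dots,B-1\}\times\mathbb Z_h$. Draw a uniform string $\mathbf u\in\{0,1\}^R$.

The genome is the circular concatenation $\mathbf s=\mathbf X_0\mathbf X_1\cdots\mathbf X_{M-1}$ of $M$ *copies* of length $R$. Write an offset within a copy as $\tau=vM+\gamma$, with $0\le v<B$ and $0\le\gamma<M$. Define
$$X_j[\tau]=\Big(u[\tau],\ \mathbf 1\big\{\gamma=j\ne0\ \text{ and }\ (v,\,j\bmod h)\in S\big\}\Big). \tag{3}$$
Thus $\mathbf X_0$ is unmutated. Any other copy $j$ can be mutated only at offsets congruent to $j$ modulo $M$, and $S$ decides which of those mutations are present.

**Lemma 2.** *Suppose $\ell\le R$. With probability at least $1-1/m-R^22^{-\ell_0}$ over $S$ and $\mathbf u$, the length-$\ell$ substrings of $\mathbf s$ are distinct, and $\mathbf X_1$ has at least $\lfloor B/w\rfloor$ mutations.*

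**Lemma 3.** *Suppose $L\le R$ and $N\le Ph/2$, and let $q$ be as in Theorem 3. A randomized polynomial-time algorithm, given $A$ and $\mathbf u$, outputs $N$ strings with the following property. In the planted case, conditionally on any $\sigma$, $S$ and $\mathbf u$, their law is within total variation $N/(P\sqrt h)$ of that of $N$ shotgun reads of length $L$ from $\mathbf s$, with substitution rate $p$.*

We ignore the exponentially small error incurred in sampling rational probabilities from fair bits. Both lemmas are proved in Section VI-C.

### B. Proof of Theorem 3

We first choose the parameters as powers of a number $\nu\to\infty$. For rational $\mu,\delta>0$, let $h=\nu^\mu$ and $P=M^{1-\delta}$, and take the rest from this table.

| Case | $M$ | $m$ | $K$ | resulting $R$ | $\mu^*$ |
|---|---|---|---|---|---|
| (i) | $\nu^{\mu}$ | $\nu^{2-2\mu}$ | $m^{1/2-\delta}$ | $\nu^{2-2\mu}$ | $1-\alpha/2$ |
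| (ii) | $\nu^{1/2}$ | $PM$ | $P$ | $\nu^{3/2-\mu-\delta/2}$ | $3/2-\alpha$ |

In both cases the assumptions on $\alpha$ and $\beta$ give $2\beta<\mu^*<1/2$. Define $L$ and $N$ by (1). We have $\ell=\nu^{1+O(\delta)+o(1)}$ and, when $L\le R$,
$$\frac{N}{P\sqrt h}\le \frac{2\ell^\beta M^\delta}{\sqrt h}\cdot\frac RL .$$

At $\mu=\mu^*$ and $\delta=0$, the ratio $R/L$ has exponent zero in $\nu$, and the right side has exponent $\beta-\mu^*/2<0$. The exponent of $R/L$ becomes positive when $\mu$ decreases. We may therefore take $\mu$ slightly below $\mu^*$, and then $\delta$ small, so that for large $\nu$
$$\ell\le L\le R,\qquad N=o(P\sqrt h). \tag{4}$$

Let $\nu$ range over perfect powers of a suitable fixed order, so that $h,M,P,m,K$ are integer powers of one integer. Then $h$ divides $M$ and $m$. Also, $P\le n^{1/2-\delta/4}$ and $K\le m^{1/2-\delta/4}$, and $n$ and $m$ are polynomially related. The relevant hypothesis therefore says that this sequence of testing problems is hard. Finally, $G\le M^2m\le\ell^2$.

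Suppose an efficient assembler achieves $(\alpha,\beta)$ on genomes with distinct length-$\ell$ substrings. Given $A$, draw $\mathbf u$, apply Lemma 3, and run the assembler. For each rotation $\hat{\mathbf s}$ of its output, form the set of columns
$$T=\{(v,1):\ \text{the second bit of }\hat s[R+vM+1]\text{ is }1\}.$$
Let $\theta=\lceil\ln^2m\rceil$. Declare "planted" if, for some rotation, $|T|\ge\theta$ and at least $\theta$ rows of $A$ are all ones on $T$. This test runs in polynomial time.

In the planted case, Lemmas 2 and 3 and (4) show that the assembler returns $\mathbf s$ with probability $1-o(1)$. For the correct rotation, $T\subseteq S$, so all $P$ planted rows are ones on $T$. Moreover,
$$|T|\ge\lfloor B/w\rfloor=\lfloor3R/\ell\rfloor\ge\ell^{\alpha-1}.$$
Both $P$ and $|T|$ exceed $\theta$ for large $\nu$, so the test accepts.

In the null case, acceptance requires a $\theta\times\theta$ submatrix of ones. Its probability is at most $(nm)^\theta q^{\theta^2}=o(1)$. The test thus contradicts the hypothesis. ∎

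The test uses only the copy $\mathbf X_1$. So the same proof rules out producing, with probability $1-o(1)$, a polynomial-size list of strings that contains this one copy.

### C. Proofs of the Lemmas

*Proof of Lemma 2.* The set $S$ misses a given set of $w$ columns with probability at most $(1-K/m)^w\le m^{-2}$. Hence, except with probability $1/m$, it meets every set $\{(v,b),\dots,(v+w-1,b)\}$ of columns. On this event, every interval of length $\ell_0$ inside a copy $j\neq0$ contains a mutation. This gives the claim about $\mathbf X_1$.

Two different length-$\ell_0$ windows of $\mathbf u$ are equal with probability $2^{-\ell_0}$, whether or not they overlap. So all these windows are distinct, except with probability $R^22^{-\ell_0}$.

Assume both events, and suppose that equal substrings of length $\ell$ start at two different positions of $\mathbf s$. Each crosses at most one boundary between copies. These boundaries cut the common index range into at most three intervals, and one of them has length at least $\ell_0$. We obtain equal substrings of length $\ell_0$ at different positions, each inside a single copy.

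Their first bits force them to have the same offset. They therefore lie in different copies $j$ and $j'$, and we may assume $j\ne0$. Copy $j$ has a mutation in this interval. By (3), no other copy has a mutation at that offset, which is a contradiction. ∎

*Proof of Lemma 3.* There are three steps.

*Step 1: from bits to noisy symbols.* A substitution adds to the symbol a variable $Z\in\mathbb Z_2^2$ that is zero with probability $1-p$ and is otherwise uniform on the nonzero elements. Let $W_0$ and $W_1$ be the laws of $Z$ and $(0,1)+Z$. With $r=p/(3-3p)$, we have $W_0\ge rW_1$ pointwise. Since $q\le r^2$, there is a probability law $V$ such that
$$W_0\otimes W_0=q\,(W_1\otimes W_1)+(1-q)V.$$

Independently for each entry of $A$, draw a pair of symbols from $W_1\otimes W_1$ if the entry is 1, and from $V$ otherwise. This is a simple instance of the rejection and cloning kernels of [16], [17]. It produces two arrays $Y^0$ and $Y^1$. Given $\sigma$ and $S$, all their entries are independent, with law $W_1$ at planted locations and $W_0$ elsewhere.

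*Step 2: from arrays to reads.* Call an element of $[P]\times\mathbb Z_h$ a *slot*. Draw slots $(a_1,b_1),\dots,(a_N,b_N)$ uniformly without replacement. Independently for each $i$, draw a uniform shift $d_i\in\mathbb Z_M$ subject to $d_i\equiv b_i\pmod h$, and a uniform offset $\tau_i\in\{0,\dots,R-1\}$.

To produce symbol $k\in\{0,\dots,L-1\}$ of read $i$, write
$$\tau_i+k=eR+\tau,\qquad e\in\{0,1\},\qquad \tau=vM+\gamma\in\{0,\dots,R-1\}.$$
If $\gamma=0$, output $(u[\tau],0)$ plus a fresh copy of $Z$. Otherwise output
$$(u[\tau],0)+Y^e\big[(a_i,\ \gamma+d_i-e),\ (v,\ \gamma\bmod h)\big]. \tag{5}$$

For the analysis, put $j_i=\sigma_{a_i}-d_i\in\mathbb Z_M$. The entry used in (5) is planted exactly when $\gamma=j_i+e$ in $\mathbb Z_M$ and $(v,\gamma\bmod h)\in S$. By (3), this is exactly when $s[j_iR+\tau_i+k]$ is mutated.

No array entry is used twice. Suppose the entry of $Y^e$ in row $(a,g)$ and column $(v,b)$ is used by read $i$. Then $a_i=a$ and $b_i\equiv g-b+e\pmod h$. Since the slots are distinct, this determines $i$. It then determines $\gamma=g-d_i+e$, and hence $k$.

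Consequently, given the slots, shifts and offsets, the outputs are reads of $\mathbf s$ with independent substitution errors. Their starting positions are $j_iR+\tau_i$.

*Step 3: the starting positions.* Give slot $(a,b)$ the color $\sigma_a-b\bmod h$. Each of the $h$ colors belongs to exactly $P$ slots. Given the slots, the indices $j_i$ are independent, and each is uniform on the residue class modulo $h$ named by its color. Thus i.i.d. uniform colors would give i.i.d. uniform starting positions. It remains to compare sampling colors with and without replacement, as in [18].

Let $c_b$ be the number of occurrences of color $b$ in the first $i$ draws. The next color is $b$ with probability $(P-c_b)/(Ph-i)$. The $\chi^2$-divergence of this law from the uniform law is
$$\frac{h\sum_b(c_b-i/h)^2}{(Ph-i)^2}.$$
Each $c_b$ is hypergeometric, with mean $i/h$ and variance at most $i/h$. For $i\le Ph/2$, the expected divergence is therefore at most $4i/(P^2h)$.

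Relative entropy is at most $\chi^2$-divergence. By the chain rule, the relative entropy of the whole color sequence from i.i.d. uniform colors is at most $2N^2/(P^2h)$. Pinsker's inequality bounds the total variation by $N/(P\sqrt h)$. ∎

### D. Proof of Theorem 4

Use the genome (3) with the parameters of case (i), for any $0<\beta<(2-\alpha)/4$. Fix $\mathbf u$ and any $t$ starting positions. Let $Q_S$ be the joint law of the $t$ reads given $S$, and let $Q_\emptyset$ be their law when there are no mutations.

A read meets at most two copies, and a column of $A$ controls at most one site in each copy. Also, $\sum_yW_1(y)^2/W_0(y)\le1/r$. For an independent copy $S'$ of $S$, it follows that
$$1+\chi^2(\mathbb E\,Q_S\,\|\,Q_\emptyset)\le\mathbb E\,r^{-2t|S\cap S'|}\le\sum_{k\ge0}\binom Kk\Big(\frac Km\Big)^kr^{-2tk}\le\exp\Big(\frac{K^2}{m}r^{-2t}\Big).$$

Here $K^2/m=m^{-2\delta}$ and $m=R\ge\ell$. With $\kappa=\delta/(2\ln(1/r))$, the right side tends to 1 for $t\le\kappa\ln\ell$. The law $Q_\emptyset$ depends on the starting positions only modulo $R$. So the starts $(0,0,\dots,0)$ and $(0,R,\dots,(t-1)R)$ give laws within $o(1)$ of each other. The latter windows are disjoint because $L\le R$ and $t\le M$. ∎

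### E. Embedding in a Longer Genome

The hardness does not depend on the array being the whole genome. Let $\mathbf H$ be a uniform string over $\Sigma$ of any length between $R$ and $\ell^3/2$. Consider the circular genome
$$\mathbf s^+=\mathbf X_0\mathbf X_1\cdots\mathbf X_{M-1}\,\mathbf X_0\,\mathbf H .$$

With probability $1-o(1)$, no length-$\ell_0$ substring of $\mathbf H$ occurs elsewhere in $\mathbf H$ or in any copy. The three-interval argument of Lemma 2 then shows that two equal length-$\ell$ substrings must overlap the two occurrences of $\mathbf X_0$ at equal offsets. Hence there is only one repeat of length at least $\ell$. No window of length $\ell$ meets both occurrences, so there is no triple repeat of that length either. Thus $\ell_{\rm crit}(\mathbf s^+)\le\ell$.

Since $L\le R$, the $L$-spectrum of $\mathbf s^+$ is the multiset union of the $L$-spectra of the circular sequences $\mathbf s$ and $\mathbf X_0\mathbf H$. The reduction knows the second sequence. It assigns each read to one of the two with probability proportional to length, and it uses Lemma 3 for those assigned to $\mathbf s$. At coverage $\ell^\beta$, there are at most $2N$ such reads with probability $1-o(1)$. By (4), the proof of Theorem 3 goes through unchanged, even if the assembler is told $\mathbf H$ and $\mathbf X_0$.

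## VII. Concluding Remarks

For genomes of length polynomial in $\ell$, random errors change the read length needed to determine the genome by at most polylogarithmic factors. Under BPC$(q)$, and at low coverage, substitutions square the length needed to determine it efficiently. The source of the difference is visible in Lemma 1. Two copies of a repeat may differ in only about $L/\ell$ positions of a read. Under erasures, one visible disagreement separates them. Under substitutions, the disagreements must stand out against fluctuations of order $\sqrt L$, which happens when $L$ is about $\ell^2$.

These statements are asymptotic and concern the worst case. They do not assert that any particular real genome is hard to assemble.

Two questions remain open. The first is whether the lower bound follows from the ordinary planted clique conjecture at density $1/2$. Our reduction uses both the partition of the rows and a density matched to the error rate. The second is how much extra coverage helps. Theorem 3 allows only small powers of $\ell$, so it does not reach the dense model of [8], where the coverage equals $L$.
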